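\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{The Cost of Monotone Allocation in\\ Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bandit policies that allocate an advertising slot in a pay-per-click auction. Such a policy can be part of a truthful mechanism only if it is monotone, meaning that a higher bid never brings an advertiser fewer expected clicks. For adversarial clicks, the best known monotone policy has regret $\tilde O(K^{1/3}n^{2/3})$ with $K$ arms and $n$ rounds, while unconstrained policies achieve $O(\sqrt{Kn})$. We close this gap up to a logarithmic factor, which resolves the adversarial case of an open problem of Slivkins (COLT 2011). Our policy is exactly monotone for every realization of the clicks, and its regret is $O(\sqrt{Kn}\,(\ln n\ln K)^{1/4})$. For two arms we obtain the optimal order $\sqrt n$. The policy works in batches, learns from one round of each batch, and multiplies what it learns by a random weight. As a consequence, there is a truthful-in-expectation pay-per-click auction with the same order of regret.
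\end{abstract}

\section{Introduction}

Online advertising is a standard application of the multi-armed bandit problem. A platform shows one of several ads, sees whether it is clicked, and tries to do as well as the best ad in hindsight. The value of a click, however, is known only to the advertiser, who reports it as a bid. The policy is therefore also the allocation rule of an auction. Payments that make truthful bidding optimal exist exactly when this rule is \textit{monotone}: raising a bid must not lower the bidder's expected number of clicks \cite{myerson,archer}. Babaioff, Kleinberg and Slivkins \cite{bks} showed that randomized payments of this kind can be computed from a single run of the policy. The design of truthful auctions thus reduces to the design of monotone policies.

Slivkins \cite{slivkins} posed the latter task as an open problem, asking what regret monotone policies can attain. The two basic models have stood as follows.
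\begin{itemize}
\item For stochastic clicks, there is a monotone policy with regret $O(\sqrt{Kn\ln n})$ \cite{bks}.
\item For adversarial clicks, the best monotone policy known to us has regret $\tilde O(K^{1/3}n^{2/3})$ \cite{bss}, although the minimax regret is $\Theta(\sqrt{Kn})$ \cite{auer,audibert}.
\end{itemize}
The difficulty is that regret of order $\sqrt n$ requires exploration that adapts to the bids. A higher bid then changes what is observed about \textit{every} arm, and these changes may later turn against the bidder.

Our argument resembles the analysis of batch learning by Provodin, Gajane, Pechenizkiy and Kaptein \cite{provodin}. They compare runs of one policy by carrying an ordering from each batch to the next, under the assumption that a more favorable history gives a more favorable decision rule. Their benchmark is a ``short'' policy, which plays $b$ times per batch but learns from only one play, and whose regret is $b$ times the online regret at horizon $n/b$.

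We compare two runs that differ in one advertiser's bid. Here the preservation of the ordering has to be proved, and we use a simple fact: a play from which nothing is learned cannot separate two runs. We keep one observation per batch and multiply it by a random weight that can be arbitrarily close to zero. To first order, the plays in which two nearby runs differ are then those of weight zero. The remaining difference between the runs is a martingale, and for a suitable decision rule its fluctuations are too small to reverse the ordering.

\noindent
Our contributions are the following:
\begin{enumerate}
\item we define a damped batch specification of a pair of decision rules (Section~\ref{sec:form}) and give policy-agnostic conditions under which it is monotone (Theorems~\ref{thm:two} and~\ref{thm:many});
\item we obtain monotone policies with adversarial regret $O(\sqrt n)$ for two arms and $O(\sqrt{Kn}\,(\ln n\ln K)^{1/4})$ in general (Theorems~\ref{thm:two} and~\ref{thm:rate});
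\item we derive a pay-per-click auction with the latter regret that is truthful in expectation for every realization of the clicks (Theorem~\ref{thm:auction}).
\end{enumerate}

\subsection{Related work}

Truthful bandit mechanisms were introduced in \cite{bss,devanur}, where deterministic truthful mechanisms are shown to need regret of order $n^{2/3}$. The closest works to ours are \cite{bss} and \cite{bks}, and both also discard observations. The adversarial policy of \cite{bss}, which builds on \cite{awerbuch}, explores every arm at a random position of each phase. Its exploration ignores the bids, which gives both monotonicity and the exponent $2/3$. The policy of \cite{bks} learns only in rounds assigned to each arm in advance and eliminates arms permanently, so its regret bound needs stochastic clicks. Our exploration depends on the bids and eliminates no arm. When $\ln K=o(\ln n)$, our adversarial bound is also of smaller order than the worst-case stochastic bound of \cite{bks}.

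Collina, Gupta and Roth \cite{collina} use monotone bandit algorithms in repeated contracting, and obtain sublinear regret by a reduction from full information. The incentive-compatible algorithms of \cite{zm} address a different requirement, which concerns the effect of an expert's report on the next round only.

Several of our tools are standard. The decision rules are the Tsallis-entropy rule \cite{audibert,zs} and exponential weights \cite{auer}. Separate distributions for exploring and exploiting appear in \cite{avner}. Differentiating a Markov chain along its paths is the method of perturbation analysis \cite{glasserman}. From \cite{provodin} we take the short policy, which reduces the logarithmic factor in our bound, but we rely on none of its theorems.

\section{Problem formulation}
\label{sec:form}

Section~\ref{sec:proc} defines monotone policies. Section~\ref{sec:batch} describes the batch policies we analyze, and Section~\ref{sec:prelim} lists the assumptions on their decision rules.

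\subsection{Decision procedure and monotonicity}
\label{sec:proc}

There are $K\ge2$ arms and $n$ rounds, both known to the agent. An arbitrary table of losses $\ell_t(a)\in[0,1]$ is fixed in advance. In round $t$ the agent chooses an arm $A_t$, possibly at random, and observes only $\ell_t(A_t)$. Its regret is
\begin{equation*}
R_n=\E\sum_{t=1}^n\ell_t(A_t)-\min_a\sum_{t=1}^n\ell_t(a).
\end{equation*}
All probabilities and expectations refer to the agent's own randomization.

\paragraph{Monotone policy}
We call a policy \textit{monotone} if, for every table, every arm $i$ and all rounds $s,t$, the probability $\Prob(A_t=i)$ is nonincreasing in $\ell_s(i)$ when the other entries are held fixed.

\paragraph{Monotone allocation rule}
In an auction, advertiser $a$ bids $v_a\in(0,1]$ before the first round and receives clicks $c_t(a)\in[0,1]$ if shown in round $t$. We run the policy on $\ell_t(a)=1-v_ac_t(a)$, so that $R_n$ is the loss of welfare relative to the best single ad. Advertiser $i$ receives
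\begin{equation*}
C_i=\sum_{t=1}^n c_t(i)\,\mathbb I\{A_t=i\}
\end{equation*}
clicks. The allocation rule is \textit{ex-post monotone} \cite{bks} if $\E C_i$ is nondecreasing in $v_i$ for every click table and all bids of the others. Raising $v_i$ can only lower the losses of arm $i$, and it changes no other entry. Hence every monotone policy gives an ex-post monotone allocation rule.

\subsection{Damped batch learning}
\label{sec:batch}

Split the horizon into $M$ consecutive batches of $b$ rounds. If $b$ does not divide $n$, we complete the last batch with fictitious rounds of zero loss, so $M=\lceil n/b\rceil$.

The history is summarized by a vector $z\in\R^K$ of estimated cumulative losses. A \textit{decision rule} is a continuously differentiable map $p$ from $\R^K$ to the probability vectors on the arms. Algorithm~\ref{alg} takes a learning rule $\pi$ with positive entries and an exploitation rule $\rho$. We call the resulting policy their \textit{damped batch specification}. Here $e_a$ is the $a$th unit vector.

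\begin{algorithm}[tb]
\caption{Damped batch specification}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} batch size $b$, number of batches $M$, rules $\pi,\rho$
\STATE $Z_0\gets0$
\FOR{$m=1,\dots,M$}
\STATE draw independently a uniform round $\tau_m$ of batch $m$, an arm $I_m\sim\pi(Z_{m-1})$ and a weight $W_m\sim\mathrm{Unif}[0,2]$
\STATE in round $\tau_m$, play $I_m$ and observe $\ell_{\tau_m}(I_m)$
\STATE in the other rounds, play arms drawn from $\rho(Z_{m-1})$ and discard the feedback
\STATE $\hat\ell_m\gets W_m\,\ell_{\tau_m}(I_m)\,e_{I_m}/\pi_{I_m}(Z_{m-1})$
\STATE $Z_m\gets Z_{m-1}+\hat\ell_m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Given the earlier batches, the arm in each round of batch $m$ has distribution $\bar\pi(Z_{m-1})$, where
\begin{equation*}
\bar\pi=\tfrac1b\,\pi+\left(1-\tfrac1b\right)\rho
\end{equation*}
is the average decision rule. Write $\E_m$ for expectation given the batches before $m$, and $\bar\ell_m$ for the average loss vector of batch $m$. Since $\E W_m=1$ and $\E W_m^2=4/3$,
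\begin{equation}
\label{eq:moments}
\E_m\hat\ell_m=\bar\ell_m,\qquad
\E_m\hat\ell_m(a)^2\le\frac{4}{3\pi_a(Z_{m-1})}.
\end{equation}
For a decision rule $p$, define its regret over the short horizon by
\begin{equation*}
\mathcal R_M(p)=\max_a\E\sum_{m=1}^M\langle p(Z_{m-1})-e_a,\hat\ell_m\rangle .
\end{equation*}
The conditional expected loss in batch $m$ is $b\langle\bar\pi(Z_{m-1}),\bar\ell_m\rangle$, and therefore
\begin{equation}
\label{eq:short}
R_n\le\mathcal R_M(\pi)+(b-1)\,\mathcal R_M(\rho).
\end{equation}
For $\rho=\pi$ this is the multiplicative bound for the short policy of \cite{provodin}. With two rules, the factor $b$ falls on $\rho$ alone. This helps because monotonicity will force $\pi$, but not $\rho$, to react slowly.

\subsection{Preliminaries}
\label{sec:prelim}

The \textit{sensitivity} of a decision rule $p$ at arm $i$ is $s^p_i(z)=-\partial_ip_i(z)$. Our first assumption says that bad news about one arm never hurts another.

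\begin{assumption}[Substitution]
\label{as:sub}
For $p\in\{\pi,\rho\}$, adding a constant to all coordinates of $z$ leaves $p(z)$ unchanged, and $\partial_jp_i\ge0$ whenever $j\ne i$.
\end{assumption}

The rule $\bar\pi$ inherits both properties. For any of the three rules, they give $s_i^p=\sum_{j\ne i}\partial_jp_i\ge0$ and
\begin{equation}
\label{eq:grad}
\langle\nabla p_i,\xi\rangle=\sum_{j\ne i}\partial_jp_i\cdot\big(\xi(j)-\xi(i)\big),\qquad\xi\in\R^K.
\end{equation}
In particular, $|\langle\nabla p_i,\xi\rangle|\le s_i^p\osc(\xi)$, where $\osc(\xi)=\max_a\xi(a)-\min_a\xi(a)$.

The second assumption limits how fast the learning rule reacts, especially at arms that it rarely plays.

\begin{assumption}[Stability]
\label{as:stab}
There are $\delta,\eta>0$ such that $\pi_i(z)\ge\delta$ and $s_i^\pi(z)\le\eta\,\pi_i(z)^{3/2}$ for all $i$ and $z$.
\end{assumption}

Under this assumption, a batch adds at most $2/\delta$ to any coordinate, so $Z_m$ lies in the box $B_m=[0,2m/\delta]^K$. The last assumption is needed only for $K>2$.

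\begin{assumption}[Responsiveness]
\label{as:resp}
There are $s_->0$ and $\Lambda\ge1$ such that $s_-\le s_i^{\bar\pi}(z)\le\Lambda s_-$ for all $i$ and all $z\in B_M$.
\end{assumption}

Only $\ln\Lambda$ will matter, so $\Lambda$ may be polynomially large. Section~\ref{sec:supp} discusses the assumptions and supplies the rules we use.

We also use Freedman's inequality \cite{freedman} in the following form. If a martingale $S$ starts at zero, has increments bounded by $L$ in absolute value, and has conditional variances that sum to at most $V$, then for $x>0$,
\begin{equation}
\label{eq:freedman}
\Prob\Big(\max_k|S_k|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2Lx/3}\Big).
\end{equation}

\section{Monotone batch learning for adversarial bandits}
\label{sec:main}

We treat two arms, then any finite number of arms, and finally auctions.

\subsection{Adversarial bandits with 2 arms}

With two arms the ordering is preserved along every path, and no logarithm is lost. Steps 1 and 3 of the proof hold for every $K$ and will be reused.

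\begin{theorem}
\label{thm:two}
Let $K=2$, and suppose that Assumptions~\ref{as:sub} and~\ref{as:stab} hold with $4\eta^2\le\delta$. Then the damped batch specification is monotone for every $b$. In particular, for every $n$ there is a monotone policy with $R_n\le15\sqrt n$ on every loss table.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Within a batch).}
For $f\in C^1(\R^K)$, let $T_mf(z)$ be the expectation of $f(Z_m)$ when batch $m$ starts from $Z_{m-1}=z$. We claim that $T_mf\in C^1(\R^K)$ and that, for every $\xi\in\R^K$,
\begin{equation}
\label{eq:onestep}
\langle\nabla T_mf(z),\xi\rangle=\E\big\langle\nabla f(Z_m),\,\xi+D_m(z,\xi)\big\rangle,
\end{equation}
where
\begin{equation}
\label{eq:D}
D_m(z,\xi)=2(1-W_m)\,\ell_{\tau_m}(I_m)\,
\frac{\langle\nabla\pi_{I_m}(z),\xi\rangle}{\pi_{I_m}(z)^2}\,e_{I_m}.
\end{equation}

The law of $\tau_m$ does not depend on $z$, so we may condition on it. Put $W=W_m$, $x_a=\ell_{\tau_m}(a)$, $\pi_a=\pi_a(z)$, $\dot\pi_a=\langle\nabla\pi_a(z),\xi\rangle$ and
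\begin{equation*}
\phi_a(w)=f(z+wx_ae_a/\pi_a).
\end{equation*}
The conditional expectation of $f(Z_m)$ is $\sum_a\pi_a\E\phi_a(W)$. This is a finite sum of integrals of $C^1$ functions over $[0,2]$, so it is $C^1$ in $z$. Its derivative in direction $\xi$ is
\begin{equation}
\label{eq:raw}
\E\langle\nabla f(Z_m),\xi\rangle+\sum_a\dot\pi_a\,\E\big[\phi_a(W)-W\phi_a'(W)\big].
\end{equation}
As $W$ is uniform on $[0,2]$, integration by parts gives
\begin{equation*}
\E\phi_a(W)=\phi_a(0)+\E\big[(2-W)\phi_a'(W)\big].
\end{equation*}
A play of weight zero leaves the state unchanged, so $\phi_a(0)=f(z)$ for every arm $a$. Since $\sum_a\dot\pi_a=0$, these boundary terms cancel, and the sum in \eqref{eq:raw} equals
\begin{equation*}
\sum_a\pi_a\,\E\Big[2(1-W)\frac{x_a\dot\pi_a}{\pi_a^2}\,
\partial_af\Big(z+\frac{Wx_ae_a}{\pi_a}\Big)\Big].
\end{equation*}
This is $\E\langle\nabla f(Z_m),D_m(z,\xi)\rangle$, which proves \eqref{eq:onestep}.

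Now fix an arm $i$ and $m\le r<M$, and let
\begin{equation*}
u_{m,r}(z)=T_{m+1}\cdots T_r\bar\pi_i(z)=\E[\bar\pi_i(Z_r)\mid Z_m=z].
\end{equation*}
Start from $Z_m=z$ and $\xi_m=e_i$, and define the \textit{perturbation}
\begin{equation}
\label{eq:xi}
\xi_k=\xi_{k-1}+D_k(Z_{k-1},\xi_{k-1}),\qquad m<k\le r.
\end{equation}
Applying \eqref{eq:onestep} once for each batch, and then \eqref{eq:grad}, yields
\begin{equation}
\label{eq:rep}
-\partial_iu_{m,r}(z)=\E\sum_{j\ne i}\partial_j\bar\pi_i(Z_r)\big(\xi_r(i)-\xi_r(j)\big).
\end{equation}

\textbf{Step 2 (Across batches).}
We show that
\begin{equation}
\label{eq:order}
\partial_iu_{m,r}(z)\le0\qquad\text{for all }z\in B_m.
\end{equation}
Let $j$ be the other arm and $d_k=\xi_k(i)-\xi_k(j)$. Whichever arm $I_k$ is, \eqref{eq:grad} and \eqref{eq:D} give
\begin{equation*}
d_k=d_{k-1}\Big(1-2(1-W_k)\,\ell_{\tau_k}(I_k)\,
\frac{s^\pi_{I_k}(Z_{k-1})}{\pi_{I_k}(Z_{k-1})^2}\Big).
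\end{equation*}
By Assumption~\ref{as:stab}, the last factor is at least $1-2\eta\delta^{-1/2}\ge0$. Since $d_m=1$, we have $d_r\ge0$, and \eqref{eq:order} follows from \eqref{eq:rep}.

\textbf{Step 3 (Over the whole horizon).}
Let round $t$ lie in batch $r+1$ and round $s$ in batch $m$. Then $\Prob(A_t=i)=\E\bar\pi_i(Z_r)$. If $m>r$, this does not depend on $\ell_s(i)$. If $m\le r$, it equals $\E u_{m,r}(Z_m)$. Neither the function $u_{m,r}$ nor the law of $(Z_{m-1},\tau_m,I_m,W_m)$ depends on $\ell_s(i)$. For fixed values of these variables, raising $\ell_s(i)$ can only raise the $i$th coordinate of $Z_m$. The other coordinates do not change, and $Z_m$ stays in $B_m$. By \eqref{eq:order}, $u_{m,r}(Z_m)$ does not increase. Hence the policy is monotone.

For the regret bound, let $n\ge16$ and $b=1$. Take $\rho=\pi$ to be the rule of Lemma~\ref{lem:tsallis} with $\eta=n^{-1/2}$ and $\delta=4/n$. The assumptions hold, and
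\begin{equation*}
R_n\le8\sqrt{2n}+\tfrac23\sqrt{2n}+8\le15\sqrt n .
\end{equation*}
For $n<16$, uniform play is monotone and has $R_n\le n\le4\sqrt n$.
\end{proof}

\subsection{Adversarial bandits with finitely many arms}

With three or more arms, the perturbation of one competitor can overtake that of arm $i$, so Step 2 no longer holds path by path. We show that such paths are too rare to change the sign of \eqref{eq:rep}.

\begin{theorem}
\label{thm:many}
Let $K\ge2$, and suppose that Assumptions~\ref{as:sub}, \ref{as:stab} and~\ref{as:resp} hold with
\begin{equation}
\label{eq:cond}
96\eta^2M+8\eta\delta^{-1/2}\le\frac1{\ln(20K\Lambda)}.
\end{equation}
Then the damped batch specification is monotone.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Within a batch).} Identity \eqref{eq:rep} was proved for every $K$.

\textbf{Step 2 (Across batches).}
Fix $r$. For now, start \eqref{eq:xi} from any $m\le r$, any $Z_m\in\R^K$ and any $\xi_m$ with $\osc(\xi_m)\le1$. Abbreviate $D_k=D_k(Z_{k-1},\xi_{k-1})$. The factor $2(1-W_k)$ in \eqref{eq:D} is independent of the other factors. It has mean zero, second moment $4/3$ and absolute value at most $2$. By \eqref{eq:grad} and Assumption~\ref{as:stab},
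\begin{equation*}
|\langle\nabla\pi_a,\xi\rangle|/\pi_a^2\le\eta\,\pi_a^{-1/2}\osc(\xi).
\end{equation*}
Moreover, $D_k(a)$ vanishes unless $I_k=a$, which has conditional probability $\pi_a(Z_{k-1})$. So for every arm $a$ we have $\E_kD_k(a)=0$ and
\begin{align}
|D_k(a)|&\le2\eta\delta^{-1/2}\osc(\xi_{k-1}),\label{eq:jump}\\
\E_kD_k(a)^2&\le\tfrac43\,\eta^2\osc(\xi_{k-1})^2.\label{eq:var}
\end{align}

Let $\sigma$ be the first $k\in\{m+1,\dots,r\}$ with $\|\xi_k-\xi_m\|_\infty>1/4$, and let $\sigma=\infty$ if there is none. For $m<k\le\min(\sigma,r)$ we have $\osc(\xi_{k-1})\le3/2$. Each coordinate of $\xi_{\min(k,\sigma)}-\xi_m$ is thus a martingale to which \eqref{eq:freedman} applies with $L=3\eta\delta^{-1/2}$ and $V=3\eta^2M$. Taking $x=1/4$, summing over the arms and using \eqref{eq:cond}, we get
\begin{align*}
\Prob(\sigma<\infty)&\le2K\exp\Big(-\frac1{96\eta^2M+8\eta\delta^{-1/2}}\Big)\\
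&\le\frac1{10\Lambda}=:\beta .
\end{align*}

Next we bound the size of the perturbation on this event. Let $\Gamma$ be the supremum of $\E\osc(\xi_r)$ over all the starting conditions allowed above. Only one coordinate of $D_k$ is nonzero, so \eqref{eq:jump} gives $\Gamma\le(1+2\eta\delta^{-1/2})^M<\infty$. Condition \eqref{eq:cond} implies $\eta\delta^{-1/2}\le1/8$. Hence, on $\{\sigma<\infty\}$,
\begin{equation*}
\osc(\xi_\sigma)\le\tfrac32+3\eta\delta^{-1/2}\le2.
\end{equation*}
The pair $(Z_k,\xi_k)$ is a Markov chain, the evolution of $Z$ does not involve $\xi$, and $\xi_r$ is linear in $\xi_\sigma$. Restarting the chain at $\sigma$ therefore gives
\begin{equation*}
\E\big[\osc(\xi_r)\,\mathbb I\{\sigma<\infty\}\big]\le2\Gamma\beta .
\end{equation*}
On $\{\sigma=\infty\}$ we have $\osc(\xi_r)\le3/2$. Taking the supremum, $\Gamma\le3/2+2\Gamma\beta$. Since $\beta\le1/10$, it follows that $\Gamma\le2$, and
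\begin{equation}
\label{eq:bad}
\E\big[\osc(\xi_r)\,\mathbb I\{\sigma<\infty\}\big]\le4\beta .
\end{equation}

Now take $\xi_m=e_i$ and $Z_m=z\in B_m$, so that $Z_r\in B_M$. On $\{\sigma=\infty\}$, we have $\xi_r(i)-\xi_r(j)\ge1/2$ for all $j\ne i$, and the sum in \eqref{eq:rep} is at least $s_-/2$. On $\{\sigma<\infty\}$, it is at least $-\Lambda s_-\osc(\xi_r)$. By \eqref{eq:bad},
\begin{align*}
-\partial_iu_{m,r}(z)&\ge s_-\Big(\frac{1-\beta}2-4\beta\Lambda\Big)\\
&\ge s_-\Big(\frac9{20}-\frac25\Big)>0 .
\end{align*}
This proves \eqref{eq:order}.

\textbf{Step 3 (Over the whole horizon).} As in Theorem~\ref{thm:two}, \eqref{eq:order} implies monotonicity.
\end{proof}

\textbf{Choice of the batch size.} Condition \eqref{eq:cond} slows the learning rule by a factor of order $\sqrt{\ln M}$. By \eqref{eq:short}, larger batches dilute this cost, while they increase the cost of the exploitation rule. Balancing the two gives our main result.

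\begin{theorem}
\label{thm:rate}
Let $K\ge2$ and $b\le M$. There is a monotone policy such that, on every loss table,
\begin{equation}
\label{eq:rate}
R_n\le801\sqrt{KM\ln M}+4b\sqrt{KM\ln K}.
\end{equation}
For $n\ge K$, the choice $b=\lfloor\sqrt{\ln n/\ln K}\rfloor$ gives
\begin{equation}
\label{eq:final}
R_n\le1610\,\sqrt{Kn}\,(\ln n\ln K)^{1/4}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $M<2K\ln M$. Since $\ln M\le\sqrt M$, we have $M<4K^2\le K^4$, and hence $M\le8K\ln K$. The last inequality also holds for $M=1$. In both cases uniform play has $R_n\le bM\le b\sqrt{8KM\ln K}$, which proves \eqref{eq:rate}.

Now let $M\ge2$ and $M\ge2K\ln M$. Then $M\ge9$, $K\le M/4$ and $\ln M\le M/4$. Take $\pi$ from Lemma~\ref{lem:tsallis} with
\begin{equation*}
\eta=\frac1{100\sqrt{M\ln M}},\qquad\delta=\frac{\ln M}M,
\end{equation*}
and take $\rho$ from Lemma~\ref{lem:exp}. The requirements $K\delta\le1/2$ and $18\eta^2M\ln K\le1$ of these lemmas are met. Thus Assumptions~\ref{as:sub} and~\ref{as:stab} hold, and $s_i^{\bar\pi}\le1$.

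For $z\in B_M$, the vector $q$ of Lemma~\ref{lem:tsallis} satisfies
\begin{equation*}
q_a^{-1/2}\le\sqrt K+\frac{\eta M}{2\delta}\le M^{3/2}
\end{equation*}
by part 2 of that lemma. The same part, together with $b\le M$ and $1/\eta\le50M$, gives
\begin{equation*}
s_i^{\bar\pi}(z)\ge\frac{s_i^\pi(z)}b\ge\frac{\eta}{8bM^{9/2}}\ge\frac1{400M^{13/2}}.
\end{equation*}
So Assumption~\ref{as:resp} holds with $\Lambda=400M^{13/2}$. As $M\ge9$, we have $20K\Lambda\le2000M^{15/2}\le M^{11}$. The left side of \eqref{eq:cond} equals $0.0896/\ln M$, which is less than $1/(11\ln M)$. By Theorem~\ref{thm:many}, the policy is monotone.

Since $K\delta M=K\ln M\le\sqrt{KM\ln M/2}$, part 3 of Lemma~\ref{lem:tsallis} gives $\mathcal R_M(\pi)\le801\sqrt{KM\ln M}$. Lemma~\ref{lem:exp} and \eqref{eq:short} now yield \eqref{eq:rate}.

Finally, let $\kappa=\sqrt{\ln n/\ln K}\ge1$ and $b=\lfloor\kappa\rfloor\ge\kappa/2$. Then $b^2\le\log_2n\le n$, so $b\le M$. Also $M\le\min(n,2n/b)$. The right side of \eqref{eq:rate} is therefore at most
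\begin{equation*}
1602\sqrt{Kn\ln n/\kappa}+4\sqrt{2\kappa Kn\ln K},
\end{equation*}
which implies \eqref{eq:final}.
\end{proof}

\subsection{Pay-per-click auctions with adversarial clicks}

It remains to add payments. We use the self-resampling scheme of \cite{bks} and repeat its short verification for completeness. Let $\mu=n^{-1/2}$. Independently for each advertiser $i$, draw $\chi_i\sim\mathrm{Bernoulli}(\mu)$ and $U_i\sim\mathrm{Unif}[0,1]$. Replace the bid $v_i$ by $y_i=v_i$ if $\chi_i=0$, and by $y_i=v_iU_i^{1/(1-\mu)}$ otherwise. Run the policy of Theorem~\ref{thm:rate} with the bids $y$, and charge advertiser $i$
\begin{equation*}
P_i=v_iC_i\,(1-\chi_i/\mu).
\end{equation*}
An advertiser whose true value per click is $w\in(0,1]$ has utility $wC_i-P_i$.

\begin{theorem}
\label{thm:auction}
Let $n\ge K\ge2$. For every click table and all bids of the others, truthful bidding maximizes an advertiser's expected utility and never results in negative utility. Under truthful bids, the expected welfare falls short of that of the best single ad by at most $\sqrt n$ plus the right side of \eqref{eq:final}.
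\end{theorem}

\begin{proof}
Fix the click table and the other bids, and let $g(y)=\E[C_i\mid y_i=y]$. This function is nondecreasing because the policy is monotone. Given a bid $v$ and $\chi_i=1$, the expected number of clicks is
\begin{equation*}
g_1(v)=\E g\big(vU_i^{1/(1-\mu)}\big)=(1-\mu)v^{\mu-1}\!\int_0^v\! g(y)y^{-\mu}dy.
\end{equation*}
Unconditionally it is $G(v)=(1-\mu)g(v)+\mu g_1(v)$, which is also nondecreasing. Differentiation gives $(vg_1(v))'=G(v)$ almost everywhere, so
\begin{equation*}
\E P_i=vG(v)-vg_1(v)=vG(v)-\int_0^vG(y)\,dy.
\end{equation*}
Bidding $w$ instead of $v$ therefore raises the expected utility by $\int_v^w(G(y)-G(v))\,dy\ge0$. The realized utility of a truthful advertiser is $wC_i\chi_i/\mu\ge0$.

Let $a$ be the best ad under the true values. Since $y\le v$ coordinatewise, the true welfare is at least the welfare measured with $y$. Given $y$, the latter has expectation at least $y_a\sum_tc_t(a)$ minus the right side of \eqref{eq:final}. As $\E y_a\ge(1-\mu)v_a$, resampling costs at most $\mu n=\sqrt n$.
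\end{proof}

\section{Supplementary discussions}
\label{sec:supp}

\subsection{Intuition behind Assumption~\ref{as:stab}}

The estimate $\hat\ell_m(a)$ is unbiased in every state, so a change of state affects only its noise. That noise has scale $\pi_a^{-1/2}$. Assumption~\ref{as:stab} says that $\pi_a^{-1/2}$ is a Lipschitz function of the state, with a constant of order $\eta$. This is why no inverse probability appears in the variance bound \eqref{eq:var}.

Exponential weights with rate $\gamma$ has sensitivity of order $\gamma\pi_a$. When it is mixed with uniform exploration at level $\delta$, it satisfies the assumption only with $\eta$ of order $\gamma\delta^{-1/2}$. Condition \eqref{eq:cond} then requires $\gamma=O(\sqrt{\delta/M})$, and the terms $1/\gamma+\delta M$ of the usual regret bound are at least of order $M^{2/3}$. For this reason we use exponential weights only in the rounds whose feedback is discarded.

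\subsection{A learning rule that satisfies the assumptions}

Let $q(z)$ be the minimizer in
\begin{equation*}
\Phi(z)=\min_q\Big\{\langle q,z\rangle-\frac8\eta\sum_a\sqrt{q_a}\Big\},
\end{equation*}
where $q$ ranges over probability vectors. Then $\nabla\Phi=q$, and
\begin{equation}
\label{eq:q}
q_a(z)^{-1/2}=\frac\eta4\big(z_a-\lambda(z)\big),
\end{equation}
where $\lambda(z)<\min_az_a$ is determined by $\sum_aq_a(z)=1$. The regret estimate below is the usual one for this rule \cite{audibert,zs}.

\begin{lemma}
\label{lem:tsallis}
Let $\eta,\delta>0$ with $K\delta\le1/2$, and let $\pi_a=(1-K\delta)q_a+\delta$. Then:
\begin{enumerate}
\item $\pi$ meets the conditions of Assumptions~\ref{as:sub} and~\ref{as:stab};
\item $q_a^{-1/2}\le\sqrt K+\frac\eta4(z_a-\min_jz_j)$ and $s_i^\pi\ge\frac\eta8\min_aq_a^{3/2}$;
\item $\mathcal R_M(\pi)\le8\sqrt K/\eta+\frac23\eta M\sqrt K+K\delta M$.
\end{enumerate}
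\end{lemma}

\begin{proof}
1. Invariance under common shifts is clear from \eqref{eq:q}. Put $h_a=\frac\eta2q_a^{3/2}$ and $H=\sum_ah_a$. By the implicit function theorem, $\lambda$ is smooth with $\partial_j\lambda=h_j/H$. Hence $\partial_jq_i=h_ih_j/H\ge0$ for $j\ne i$, and
\begin{equation}
\label{eq:s}
s_i^\pi=(1-K\delta)\,\frac{h_i(H-h_i)}H .
\end{equation}
Since $q_i\le\pi_i/(1-K\delta)$, we get
\begin{equation*}
s_i^\pi\le\frac\eta2(1-K\delta)^{-1/2}\pi_i^{3/2}\le\eta\,\pi_i^{3/2}.
\end{equation*}

2. An arm $j$ with the smallest $z_j$ has $q_j\ge1/K$, so the first bound follows from \eqref{eq:q}. The second follows from \eqref{eq:s} and the inequality $xy/(x+y)\ge\min(x,y)/2$.

3. The function $x\mapsto q_a(z+xe_a)$ is decreasing, and for $x\ge0$ its slope is at least $-\frac\eta2q_a(z)^{3/2}$. Integrating twice gives
\begin{equation*}
\Phi(z+xe_a)-\Phi(z)\ge q_a(z)\,x-\frac\eta4q_a(z)^{3/2}x^2 .
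\end{equation*}
The vector $\hat\ell_m$ is a nonnegative multiple of a unit vector. So, with $q=q(Z_{m-1})$,
\begin{equation*}
\langle q,\hat\ell_m\rangle\le\Phi(Z_m)-\Phi(Z_{m-1})+\frac\eta4\sum_aq_a^{3/2}\hat\ell_m(a)^2 .
\end{equation*}
By \eqref{eq:moments} and $\pi_a\ge q_a/2$, the last term has conditional mean at most $\frac23\eta\sum_a\sqrt{q_a}\le\frac23\eta\sqrt K$. We sum over $m$, using $\Phi(0)=-8\sqrt K/\eta$ and $\Phi(Z_M)\le Z_M(a)$ for every $a$. Finally, replacing $q$ by $\pi$ costs $\langle\pi-q,\bar\ell_m\rangle\le K\delta$ per batch.
\end{proof}

\subsection{An exploitation rule}

The exploitation rule works with estimates that were sampled by $\pi$. Its regret is small because it puts little weight on the arms that $\pi$ rarely samples.

\begin{lemma}
\label{lem:exp}
Let $\pi$ be as in Lemma~\ref{lem:tsallis}, with $18\eta^2M\ln K\le1$. Let $\rho_a(z)=e^{-\gamma z_a}/\sum_je^{-\gamma z_j}$, where $\gamma=\sqrt{\ln K/(3KM)}$. Then $\rho$ meets the conditions of Assumption~\ref{as:sub}, $s_i^\rho\le1$, and $\mathcal R_M(\rho)\le4\sqrt{KM\ln K}$.
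\end{lemma}

\begin{proof}
The rule is invariant under common shifts, and $\partial_j\rho_i=\gamma\rho_i\rho_j$ for $j\ne i$. This gives the first two claims.

Fix $z$ and put $x_a=\gamma(z_a-\min_jz_j)$, so that $\rho_a\le e^{-x_a}$. Let $L=3\ln K>2$. Since $x^2e^{-x}$ decreases for $x\ge2$, splitting the arms at $x_a=L$ gives
\begin{equation*}
\sum_a\rho_ax_a^2\le L^2+KL^2e^{-L}\le12\ln^2K .
\end{equation*}
By part 2 of Lemma~\ref{lem:tsallis}, $1/q_a\le2K+\eta^2x_a^2/(8\gamma^2)$. Therefore
\begin{equation}
\label{eq:ratio}
\sum_a\frac{\rho_a}{q_a}\le2K+\frac92\,\eta^2MK\ln K\le\frac94K .
\end{equation}
For nonnegative loss vectors and every arm $a$, exponential weights satisfies \cite[Ch.~11]{ls}
\begin{multline*}
\sum_m\langle\rho(Z_{m-1})-e_a,\hat\ell_m\rangle\\
\le\frac{\ln K}\gamma+\frac\gamma2\sum_m\sum_j\rho_j(Z_{m-1})\,\hat\ell_m(j)^2 .
\end{multline*}
By \eqref{eq:moments}, $\pi_j\ge q_j/2$ and \eqref{eq:ratio}, each inner sum has conditional mean at most $6K$. Hence
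\begin{equation*}
\mathcal R_M(\rho)\le\frac{\ln K}\gamma+3\gamma KM=2\sqrt{3KM\ln K}. \qedhere
\end{equation*}
\end{proof}

\section{Conclusion}

We have shown that monotone allocation is compatible with regret $\tilde O(\sqrt{Kn})$ against adversarial clicks, so the exponent $2/3$ is not a price of truthfulness in expectation. The policy is monotone in each entry of the loss table and in each round, which is more than the auction requires. Both parts of the argument rest on plays from which the agent does not learn. Plays of weight zero cancel the boundary term in the comparison of two runs, and discarded rounds reduce the cost of a slow learning rule.

Our results are theoretical, and we have not optimized the constants. The horizon must be known, and the payments involve the rare but large rebates of \cite{bks}. For $K\ge3$, a factor $(\ln n\ln K)^{1/4}$ separates \eqref{eq:final} from the $\Omega(\sqrt{Kn})$ lower bound for unconstrained policies, and we do not know whether it can be removed. Another direction for future work is the allocation of several slots per round, where the observations of different arms are no longer mutually exclusive.

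\end{document}
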